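# Can Stepsizes Replace Gradient Tracking? Sharp Limits for Distributed Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules such as the distributed Polyak stepsize try to make distributed gradient descent (DGD) fast and exact by changing only its stepsizes. We establish limits on this approach. Let $n$ agents hold smooth $\mu$-strongly convex functions. At every iteration, each agent may choose any stepsize in $[0,\bar\alpha]$, where $\bar\alpha<1/\mu$, with full knowledge of the problem. We construct one problem in dimension $n$ on which the best error after $T$ iterations is at least $\exp(-C\sqrt T)$, for every connected graph with $n\ge3$ and almost every symmetric weight matrix. A predetermined schedule attains this order, so the optimal iteration complexity is $\Theta(\log^2(1/\epsilon))$. The thresholds on the number of agents and the dimension are both sharp. For two agents with second eigenvalue $\lambda\in(0,1)$, such stepsizes can guarantee linear convergence of the best iterate if and only if $\lambda\ge1/3$. When the local gradients at the optimum span the space, which requires dimension below $n$, the Polyak stepsize with exact levels converges linearly. Finally, for projected DGD on Lipschitz convex problems, with positive semidefinite weights and $T\ge n/(1-\lambda)$, no nonnegative stepsizes improve the worst-case rate $\Theta(1/\sqrt{(1-\lambda)T})$ of the network average.

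## I. Introduction

Distributed gradient descent (DGD) [1], [2] is the basic method for minimizing a sum of functions over a network. Each agent stores one vector, averages it with those of its neighbors, and takes a local gradient step. Local gradients generally do not vanish at the global optimum. A constant stepsize therefore leaves a bias [3], while a diminishing one converges slowly. EXTRA [4] and gradient tracking [5] converge linearly on smooth strongly convex problems, but require a second state vector.

Could better stepsizes achieve the same effect? In centralized optimization, stepsizes alone can accelerate gradient descent [6]. Recent parameter-free decentralized methods adapt their stepsizes but retain auxiliary states [7]. Ouyang, Xiong, Xu, You and Shi [8] instead modify only the stepsizes of DGD. Their algorithm, DPS-LA, uses Polyak's rule [9] with estimates of the levels $f_i(x^\star)$, and they report an $\mathcal O(1/\sqrt{nT})$ rate.

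Existing negative results do not determine what such rules can achieve. Jakovetić, Xavier and Moura [10] give lower bounds for common stepsizes of the form $c/k^p$. Duchi, Agarwal and Wainwright [11] show that the network dependence of their dual averaging method is tight. Sundararajan, Van Scoy and Lessard [12] show that one state is insufficient within a time-invariant class of methods. More recently, Michelusi [13] optimized stagewise stepsizes for DGD, and Ma and Chen [14] bounded the acceleration available from predetermined centralized schedules. None of these results covers arbitrary adaptive stepsizes that differ between agents.

Our contributions are as follows.

(1) We prove an $\exp(-C\sqrt T)$ lower bound for **every** array of stepsizes in $[0,\bar\alpha]$, $\bar\alpha<1/\mu$, on a fixed problem in dimension $n$. It holds on every connected graph with $n\ge3$ for almost all weights, and also under explicit alternative conditions. It shows that increasing the number of consensus rounds between gradient steps [15], [16] is order-optimal in this class. For common stepsizes in the usual stable range and positive semidefinite weights, we identify the exact constant in the exponent.

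(2) We show that neither threshold can be lowered. For two agents with second eigenvalue $\lambda\ge1/3$, a new predetermined schedule makes the points at which DGD takes its steps converge linearly to the exact optimum. In dimension below $n$, exact Polyak levels give linear convergence under a spanning condition.

(3) For projected DGD with positive semidefinite weights and sufficiently long horizons, we determine the optimal worst-case rate on every network, allowing arbitrarily large nonnegative stepsizes. The rate has no speedup in $n$.

The main proof is geometric. Our hard problem penalizes steps taken away from a particular line. If the agents avoid this penalty, their states, projected along that line, form a simplex whose volume obeys an explicit recursion. With three or more agents and generic weights, this volume must collapse. The agents can then take only a bounded total stepsize before waiting for consensus.

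Section II states the problem, and Section III presents three stepsize rules. Section IV gives the bounds. Section V contains an example, and Section VI concludes.

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. We write $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $[t]_+=\max\{t,0\}$. Positive constants $c,C$ may depend on the problem, initial states, network and stepsize bounds. In lower bounds, they never depend on $T$ or the chosen stepsizes.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

**Assumption 1.** The graph on the $n\ge2$ agents is fixed, undirected and connected. The matrix $W$ is symmetric and stochastic, with $w_{ij}>0$ exactly when $i=j$ or $\{i,j\}$ is an edge.

This assumption holds throughout. Let $\lambda<1$ be the spectral norm of $W-\mathbf 1\mathbf 1^{\mathsf T}/n$, and let $w$ be the smallest positive entry of $W$. Every entry of $W^n$ is at least $w^n$. Consequently,
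$$
(W^t)_{ij}\ne0\quad\Longrightarrow\quad (W^t)_{ij}\ge w^{\min\{t,n\}}. \tag{1}
$$

We call $W$ *generic* if its edge weights are algebraically independent over $\mathbb Q$. On any graph, Lebesgue-almost every choice of weights is generic.

### B. Problem Formulation

The agents minimize $f=\frac1n\sum_i f_i$ over a closed convex set $\mathcal X\subseteq\mathbb R^m$. Let $x^\star$ be a minimizer and $f^\star=f(x^\star)$. As in [2], [8], DGD is the recursion
$$
z_{i,k}=\sum_jw_{ij}x_{j,k},\qquad
x_{i,k+1}=P_{\mathcal X}\big(z_{i,k}-\alpha_{i,k}\nabla f_i(z_{i,k})\big). \tag{2}
$$
Write $\bar x_k=\frac1n\sum_i x_{i,k}$. Except in Section IV-D, we make the following assumption.

**Assumption 2.** We have $\mathcal X=\mathbb R^m$. Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu<L$.

We use the standard fact that
$$
x\mapsto x-\alpha\nabla f_i(x)\ \text{ is $(1-\alpha\mu)$-Lipschitz for }\ 0\le\alpha\le\frac2{\mu+L}. \tag{3}
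$$

For lower bounds, we measure the error by
$$
\varepsilon_T=\operatorname{dist}\big(x^\star,\operatorname{conv}\{x_{i,k}:1\le i\le n,\ 0\le k\le T\}\big).
$$
This covers the best iterate of any agent and every weighted average of iterates. Because our bounds hold for every admissible array $(\alpha_{i,k})$, they also cover randomized rules and rules that know $x^\star$.

## III. Algorithm Development

### A. Spaced Stepsizes

Suppose $\lambda>0$. Fix $0<\alpha\le2/(\mu+L)$ and put $q=1-\alpha\mu$. Every agent uses stepsize $\alpha$ at the iterations
$$
k_0=0,\qquad k_r=k_{r-1}+\left\lceil r\,\frac{\ln(1/q)}{\ln(1/\lambda)}\right\rceil, \tag{4}
$$
and stepsize zero otherwise. This is the increasing-consensus idea of Chen and Ozdaglar [15] and NEAR-DGD$^+$ [16], with a tuned rate of increase.

### B. Staggered Stepsizes for Two Agents

Let $n=2$, and let the second eigenvalue of $W$ be $\lambda\in[1/3,1)$. Put $\varphi(t)=2\lambda^t/(1-\lambda^t)$, so that $\varphi(1)\ge1$.

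**Algorithm 1: Staggered DGD**

Choose an integer $t_*\ge1$ with $\varphi(t_*)\le1$. Choose $b_0>0$ with $2\varphi(1)b_0\le\min\{\bar\alpha,2/(\mu+L)\}$, and set $k_0=0$. For $r=0,1,\ldots$:

1. Let $i_r=1$ for even $r$ and $i_r=2$ for odd $r$.
2. Let $t_r=1$ if $b_r\le b_0$, and $t_r=t_*$ otherwise.
3. Set $b_{r+1}=\varphi(t_r)b_r$ and $k_{r+1}=k_r+t_r$.
4. At iteration $k_r$, agent $i_r$ uses stepsize $b_r+b_{r+1}$.

All other stepsizes in (2) are zero.

**Remark 1.** For $\lambda=1/3$, the agents simply take turns using one constant stepsize. Their disagreement persists and stores the gradient at the optimum, playing the role of a dual variable.

### C. Polyak Stepsize with Exact Levels

For $\gamma\in(0,2)$, let
$$
\alpha_{i,k}=\gamma\,\frac{[f_i(z_{i,k})-f_i(x^\star)]_+}{\|\nabla f_i(z_{i,k})\|^2}, \tag{5}
$$
with value zero when the gradient vanishes. Up to the positive part, this is the ideal rule motivating [8]. Its stochastic counterpart is studied in [17]. Strong convexity gives $f_i-\min f_i\le\|\nabla f_i\|^2/(2\mu)$, so these stepsizes are at most $\gamma/(2\mu)<1/\mu$.

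## IV. Convergence Analysis

We first prove the lower bound and match it. We then treat the two exceptions and the constrained problem. The lemmas are proved in the Appendix.

### A. A Lower Bound for Arbitrary Stepsize Rules

Fix $0<\bar\alpha<1/\mu$. Choose $\tau>0$ so small that $\nu=\mu+3\tau$ satisfies $\nu\bar\alpha<1$ and $\nu+3\tau\le L$. Let $G\in\mathbb R^{n\times(n-1)}$ have orthonormal columns spanning $\mathbf 1^\perp$, and denote its rows by $g_i^{\mathsf T}$. For $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$, define
$$
f_i(x)=\frac\nu2\|x\|^2+g_i^{\mathsf T}u-\tau v\|x\|,\qquad x_{i,0}=(0,1). \tag{6}
$$
This problem does not depend on the network. A step of size $\alpha$ by agent $i$ maps $x\ne0$ to
$$
\begin{aligned}
u^+&=\big(1-\alpha\nu+\alpha\tau v/\|x\|\big)u-\alpha g_i,\\
v^+&=(1-\alpha\nu)v+\alpha\tau\big(\|x\|+v^2/\|x\|\big).
\end{aligned} \tag{7}
$$

Let row $i$ of $Z_k$ be the $u$-component of $z_{i,k}$. Let $V_k$ be the sum of the $v$-components of the $x_{i,k}$. Finally, put
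$$
A_k=\operatorname{diag}(\alpha_{1,k},\ldots,\alpha_{n,k}),\quad
a_k=\max_i\alpha_{i,k},\quad
J_k=\sum_i\alpha_{i,k}\|e_i^{\mathsf T}Z_k\|.
$$

**Lemma 1.** Problem (6) satisfies Assumption 2 and has $x^\star=0$. For all stepsizes in $[0,\bar\alpha]$, every iterate satisfies $v>0$ and $\|u\|\le1/\mu$. Moreover,
$$
\|Z_{k+1}-W(Z_k-A_kG)\|\le\nu J_k, \tag{8}
$$
$$
V_{k+1}\ge(1-\nu a_k)V_k+\tau J_k,\qquad
\varepsilon_T\ge c\min_{k\le T}V_k. \tag{9}
$$

Thus $J_k$ creates an error that cannot cancel. The next lemma will restrict the order in which agents can step while keeping $J_k$ small.

**Lemma 2.** Let $n\ge3$ and let $W$ be generic. Then $W$ is invertible. Let $t\ge1$, $s\ge0$, and
$$
y=W^{-1}\Pi_sW^{-1}\cdots\Pi_1W^{-1}e_i,
$$
where each $\Pi_r$ is either $I$ or $I-e_le_l^{\mathsf T}$ for some $l\ne i$. The vectors $e_i,y,W^te_j$ are linearly independent in each of these cases:

1. $j\ne i$, and $i$ has a neighbor other than $j$.
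2. $j=i$, and every $\Pi_r$ equals $I$.

We will need any one of the following conditions.

- **(C1)** $n\ge3$ and $W$ is generic.
- **(C2)** $0<|\det W|<w$.
- **(C3)** $\lambda>0$, and $a_k\le\chi\min_i\alpha_{i,k}$ for all $k$ and a fixed $\chi\ge1$.

**Lemma 3.** Suppose (C1), (C2) or (C3) holds. There are constants $K,M$ such that, for all stepsizes in $[0,\bar\alpha]$ and every interval $\mathcal I$ of $\ell\ge1$ iterations on problem (6),
$$
\sum_{k\in\mathcal I}J_k\le e^{-2K\ell}
\quad\Longrightarrow\quad
\sum_{k\in\mathcal I}a_k\le M.
$$

**Theorem 1 (Limit of stepsize selection).** Let $\bar\alpha<1/\mu$, and suppose (C1), (C2) or (C3) holds. On problem (6), all stepsizes in $[0,\bar\alpha]$ give
$$
\varepsilon_T\ge e^{-C\sqrt T}\qquad\text{for every }T\ge1.
$$

*Proof.* Choose $C_0$ such that $1-\nu a\ge e^{-C_0a}$ on $[0,\bar\alpha]$. Unrolling (9) gives
$$
V_T\ge ne^{-C_0\sum_{l<T}a_l}
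+\tau\sum_{k<T}J_k\,e^{-C_0\sum_{k<l<T}a_l}. \tag{10}
$$
Let $\ell=\lceil\sqrt T\rceil$. Partition the first $T$ iterations into at most $\ell$ intervals of length at most $\ell$.

If every interval has $\sum a_k\le M$, the first term of (10) is at least $e^{-C_0M\ell}$.

Otherwise, consider the last interval with $\sum a_k>M$. Lemma 3 gives $\sum J_k>e^{-2K\ell}$ on this interval. From its beginning until time $T$, the sum of the $a_k$ is at most $(\bar\alpha+M)\ell$. Hence
$$
V_T\ge\tau e^{-2K\ell-C_0(\bar\alpha+M)\ell}.
$$
Both cases give $V_T\ge e^{-C\sqrt T}$. The second inequality in (9) completes the proof. ∎

**Remark 2.** Adding decoupled coordinates extends the theorem to every $m\ge n$. Under (C1) or (C2), it covers the exact Polyak rule (5). The stepsizes of DPS-LA are at most its parameter $\alpha_0$ and differ between agents by at most a factor of two [8, proof of Lemma 1]. Thus (C3) covers DPS-LA whenever $\lambda>0$ and $\mu\alpha_0<1$.

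Condition (C2) is easy to check for positive definite weights, since $\det W\le\prod_iw_{ii}$. For example, it holds on rings with $n\ge5$ and edge weights $1/6$.

### B. The Matching Rate

**Theorem 2 (Optimal exponent).** Let $\lambda>0$, $0<\alpha\le2/(\mu+L)$, $q=1-\alpha\mu$, and
$$
\Gamma=\sqrt{2\ln(1/q)\ln(1/\lambda)}.
$$

(a) Under Assumption 2, schedule (4) satisfies, at the last $k_r\le T$,
$$
\max_i\|z_{i,k_r}-x^\star\|=\mathcal O\big(\sqrt T\,e^{-\Gamma\sqrt T}\big).
$$

(b) Suppose $W\succeq0$ and $\Gamma'>\Gamma$. On problem (6) with sufficiently small $\tau$, all common stepsizes $\alpha_{i,k}=a_k\in[0,\alpha]$ give $\varepsilon_T\ge ce^{-\Gamma'\sqrt T}$.

*Proof.* (a) By (3), a gradient step sends distance $D$ from $x^\star$ to at most $qD+\alpha\|\nabla f_i(x^\star)\|$. The iterates are therefore bounded. By (4), their disagreement at $k_r$ is at most $Cq^r$. Applying (3) to $f$ gives
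$$
\|\bar x_{k_{r+1}}-x^\star\|\le q\|\bar x_{k_r}-x^\star\|+Cq^r.
$$
The error at $k_r$ is thus at most $C(r+1)q^r$. For $k_r\le T<k_{r+1}$, summing (4) yields $r\ln(1/q)=\Gamma\sqrt T+\mathcal O(1)$.

(b) Take $\bar\alpha=\alpha$ and $\tau\le\mu/(2\sqrt n)$. Let $\xi=G\theta$ be a unit eigenvector of $W$ with eigenvalue $\lambda$, and put $\zeta_k=-\xi^{\mathsf T}Z_k\theta$. Equation (7) and $\|Z_k\|\le\sqrt n/\mu$ give
$$
\zeta_0=0,\qquad
\zeta_{k+1}\ge\lambda\big((1-\nu a_k)\zeta_k+a_k/2\big).
$$
Also, $J_k\ge a_k\zeta_k$. Writing $P_j=\prod_{l=j}^{T-1}(1-\nu a_l)$, we obtain from (9)
$$
V_T\ge P_0,\qquad
V_T\ge\frac\tau2a_ja_k\lambda^{k-j}P_j\quad(j<k<T). \tag{11}
$$

Let $j_1>\cdots>j_p$ be the iterations before $T$ with $a_k\ge1/T$, and put $Q=-\ln(1-\nu\alpha)$. The remaining stepsizes sum to at most one. Hence $P_{j_r}\ge ce^{-Qr}$ and $P_0\ge ce^{-Qp}$.

Define $H$ by $V_T=c\min\{1,\tau/2\}T^{-2}e^{-H}$. Then (11) gives $H\le Qp$ and
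$$
(j_{r-1}-j_r)\ln(1/\lambda)\ge H-Qr,\qquad 2\le r\le p.
$$
Summing,
$$
T\ln(1/\lambda)\ge\sum_{r\ge2}[H-Qr]_+\ge\frac{[H-2Q]_+^2}{2Q}.
$$
Therefore $H\le2Q+\sqrt{2QT\ln(1/\lambda)}$. Since $Q\to\ln(1/q)$ as $\tau\to0$, the claim follows from (9). ∎

In the setting of Theorem 1, the optimal number of iterations for accuracy $\epsilon$ is consequently $\Theta(\log^2(1/\epsilon))$. Gradient tracking needs only $\mathcal O(\log(1/\epsilon))$ [5].

### C. When Linear Convergence Is Possible

**Theorem 3 (Two agents).** Let $n=2$, let the second eigenvalue of $W$ be $\lambda\in(0,1)$, and fix $0<\bar\alpha<1/\mu$.

(a) If $\lambda\ge1/3$, Algorithm 1 uses stepsizes in $[0,\bar\alpha]$ and satisfies
$$
\|z_{i_r,k_r}-x^\star\|\le Ce^{-ck_r}
$$
for every problem satisfying Assumption 2 and every initial state.

(b) If $\lambda<1/3$, the lower bound of Theorem 1 holds.

*Proof.* Since $\det W=\lambda$ and $w=(1-\lambda)/2$, part (b) is condition (C2).

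For (a), induction gives $\varphi(t_*)b_0\le b_r\le\varphi(1)b_0$. The nonzero stepsizes are therefore bounded away from zero and are at most $\min\{\bar\alpha,2/(\mu+L)\}$.

Write $h_r=\nabla f_{i_r}(x^\star)$, so $h_{r+1}=-h_r$. We claim that (2) has a trajectory on which, at each $k_r$, the mixed state of agent $i_r$ is $x^\star$ and that of the other agent is $x^\star+b_rh_r$.

Indeed, after the gradient step, their deviations from $x^\star$ are $-(b_r+b_{r+1})h_r$ and $b_rh_r$. Their mean deviation is $-b_{r+1}h_r/2$. After $t_r$ averaging steps, half their difference is
$$
\tfrac12\lambda^{t_r}(2b_r+b_{r+1})h_r=\tfrac12b_{r+1}h_r.
$$
Thus agent $i_{r+1}$ is at $x^\star$, and the other is at $x^\star+b_{r+1}h_{r+1}$. This proves the claim.

Compare any trajectory with this one. Let $D_r$ be the larger of the two distances between corresponding mixed states at $k_r$. The gradient step contracts one distance by (3), and every entry of $W$ is at least $w$. Hence
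$$
D_{r+1}\le\big(1-w\mu(b_r+b_{r+1})\big)D_r.
$$
Since $k_r\le t_*r$, the result follows. ∎

**Theorem 4 (Low dimension).** Suppose Assumption 2 holds and the vectors $\nabla f_i(x^\star)$ span $\mathbb R^m$. Under rule (5), all iterates converge linearly to $x^\star$.

These vectors sum to zero, so the spanning condition can hold exactly when $m\le n-1$.

*Proof.* We use Polyak's distance estimate [9]:
$$
\|x_{i,k+1}-x^\star\|^2\le\|z_{i,k}-x^\star\|^2
-\gamma(2-\gamma)\frac{[f_i(z_{i,k})-f_i(x^\star)]_+^2}{\|\nabla f_i(z_{i,k})\|^2}.
$$
It shows that the iterates, and hence their gradients, are bounded. Put $y_i=x_{i,k}-x^\star$, with mean $\bar y$. By convexity and the contraction of disagreement, one iteration decreases $\sum_i\|y_i\|^2$ by at least
$$
\Psi(y)=(1-\lambda^2)\sum_i\|y_i-\bar y\|^2
+c\sum_i\Big[\nabla f_i(x^\star)^{\mathsf T}\sum_jw_{ij}y_j\Big]_+^2.
$$

If $\Psi(y)=0$, then all $y_i$ equal $\bar y$, and $\nabla f_i(x^\star)^{\mathsf T}\bar y\le0$ for every $i$. These numbers sum to zero, so they all vanish. The spanning condition gives $y=0$. Since $\Psi$ is continuous and positively homogeneous of degree two, $\Psi(y)\ge c'\sum_i\|y_i\|^2$ for some $c'>0$. ∎

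### D. Constrained Problems

We now replace Assumption 2 by the following conditions. The set $\mathcal X$ is compact and convex. Each $f_i$ is convex, with subgradients bounded by $B_i$, where $\frac1n\sum_iB_i^2\le B^2$. All agents start at one point of $\mathcal X$ within distance $R$ of $x^\star$.

We need a level-set estimate of the kind used in capacity inequalities for graphs [18], [19].

**Lemma 4.** If $W\succeq0$, there are nonempty disjoint sets $S_+,S_-$ of equal size and a vector $p\in[-1,1]^n$, equal to $\pm1$ on $S_\pm$, such that
$$
\|(I-W)p\|_1\le64(1-\lambda)|S_+|.
$$

**Theorem 5 (Projected DGD).** Let $W\succeq0$ and $T\ge n/(1-\lambda)$. A constant stepsize guarantees
$$
\min_{k\le T}f(\bar x_k)-f^\star\le\frac{\sqrt2\,BR}{\sqrt{(1-\lambda)T}}.
$$
Conversely, there is a problem with linear objectives on a triangle, depending on $W$ and $T$, for which all nonnegative stepsizes give
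$$
\min_{k\le T}f(\bar x_k)-f^\star\ge\frac{BR}{26\sqrt{(1-\lambda)T}}.
$$

*Proof.* The upper bound follows the classical argument [1], [2]. With constant stepsize $\alpha$, the disagreement $d_k=(\sum_i\|z_{i,k}-\bar x_k\|^2)^{1/2}$ satisfies $d_{k+1}\le\lambda(d_k+\alpha\sqrt nB)$. Thus $d_k\le\alpha\sqrt nB\lambda/(1-\lambda)$. Nonexpansiveness and convexity give
$$
\sum_i\|x_{i,k+1}-x^\star\|^2\le\sum_i\|x_{i,k}-x^\star\|^2
-2\alpha n(f(\bar x_k)-f^\star)+2\alpha\sqrt nBd_k+\alpha^2nB^2.
$$
Summation bounds the best gap by
$$
\frac{R^2}{2\alpha T}+\frac{\alpha B^2(1+\lambda)}{2(1-\lambda)}.
$$
Optimizing $\alpha$ proves the first assertion.

For the lower bound, rescale so that $R=1$. Apply Lemma 4 and choose $\vartheta>0$ with
$$
\vartheta^2=\frac{n}{256(1-\lambda)|S_+|T}\le\frac14.
$$
Let $\mathcal X=\{(s,y):|s|\le\vartheta y,\ y\le1\}$, and start at $(0,1)$. For $i\in S_+\cup S_-$, set
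$$
f_i(s,y)=\beta(\vartheta y-p_is),\qquad
\beta=B\sqrt{\frac{n}{2|S_+|(1+\vartheta^2)}}.
$$
Set the other functions to zero. Then $f=2|S_+|\beta\vartheta y/n$, which is minimized at the origin.

For $i\in S_\pm$, the descent direction is the outward normal of the side $s=\pm\vartheta y$. The perpendicular from any $(s,y)\in\mathcal X$ meets this side at height $(y\pm\vartheta s)/(1+\vartheta^2)\in[0,1]$. A projected step of any nonnegative size therefore moves along this perpendicular and stops at or before the side. In particular, it preserves $y+\vartheta p_is$.

Consequently, only averaging changes $\Phi=\sum_i(y_i+\vartheta p_is_i)$. Since $|s_i|\le\vartheta$, each averaging step decreases $\Phi$ by at most
$$
\vartheta^2\|(I-W)p\|_1\le\frac n{4T}.
$$
Initially $\Phi=n$. Through time $T$, the average height is therefore at least $3/4-\vartheta^2\ge1/2$. The gap is at least $|S_+|\beta\vartheta/n\ge B/\sqrt{640(1-\lambda)T}$. ∎

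**Remark 3.** Theorem 5 includes exact averaging, where $\lambda=0$. Hence the $\mathcal O(1/\sqrt{nT})$ rate stated in [8] cannot hold with a constant independent of $n$, for DPS-LA or any other nonnegative stepsizes in (2).

## V. Numerical Example

The two-agent effect can be checked by hand. Take
$$
f_1(x)=\tfrac12(x-1)^2,\qquad f_2(x)=\tfrac12(x+1)^2,\qquad
W=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}.
$$
Here $x^\star=0$. If both agents always use stepsize one, their mixed states equal $(1/3,-1/3)$ for all $k\ge1$. If they take turns using stepsize one, starting from zero, the states are as follows. The stepping agent is shown in bold.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $z_{1,k}$ | **0** | 2/3 | **1/9** | 14/27 | **1/81** |
| $z_{2,k}$ | 0 | **1/3** | −4/9 | **1/27** | −40/81 |

The stepping agent has error $3^{-k}$ for $k\ge1$, although the agents never reach consensus.

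## VI. Conclusion

For three or more agents, generic weights and dimension at least $n$, stepsizes capped below $1/\mu$ cannot replace gradient tracking. Their optimal worst-case error is $\exp(-\Theta(\sqrt T))$. Linear convergence is possible for two agents that mix slowly enough, and in lower dimensions with exact levels and spanning gradients. With constraints, a constant stepsize is already order-optimal in the setting of Theorem 5.

Our unconstrained lower bound does not cover negative stepsizes, stepsizes approaching or exceeding $1/\mu$, or every nongeneric weight matrix. These cases remain open.

## Appendix

### A. Proof of Lemma 1

The function $v\|x\|$ is continuously differentiable, with zero gradient at the origin. For $x\ne0$, put $\hat x=x/\|x\|$. Its Hessian is
$$
e_n\hat x^{\mathsf T}+\hat xe_n^{\mathsf T}
+\frac v{\|x\|}(I-\hat x\hat x^{\mathsf T}),
$$
which has spectral norm at most three. This proves Assumption 2. Since $\sum_i g_i=0$, the minimizer is zero.

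For $v>0$, equation (7) and $\|g_i\|\le1$ give
$$
\|u^+\|\le(1-\alpha\mu)\|u\|+\alpha,\qquad
\|u^+-u+\alpha g_i\|\le\alpha\nu\|u\|,
$$
$$
v^+\ge(1-\alpha\nu)v+\alpha\tau\|u\|.
$$
These inequalities prove the invariants, (8), and the recursion in (9).

For $k\ge n$, the $v$-component of every $x_{i,k}$ is at least $(1-\nu\bar\alpha)^nw^nV_{k-n}$. For $k<n$, it is at least $(1-\nu\bar\alpha)^nV_0/n$. Taking convex combinations proves the bound on $\varepsilon_T$. ∎

### B. Proof of Lemma 2

The determinant of $W$ and the minors of $[e_i,y,W^te_j]$ are rational functions of the edge weights, with rational coefficients. It suffices to show that the determinant and one $3\times3$ minor are not identically zero. For this purpose, some weights may be set to zero. At zero edge weights, $\det W=1$.

*Case 1.* Let $l\ne j$ be a neighbor of $i$, and give every edge weight $\eta\to0$. With $\mathcal L$ the unweighted Laplacian,
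$$
W^{-1}=I+\eta\mathcal L+\mathcal O(\eta^2).
$$
No $\Pi_r$ removes coordinate $i$, so $y=e_i+\mathcal O(\eta)$. Each factor $W^{-1}$ adds $-\eta+\mathcal O(\eta^2)$ to coordinate $l$. Thus $y_l=-r\eta+\mathcal O(\eta^2)$, where $r\ge1$ counts the factors applied since that coordinate was last zeroed, or since the beginning. The minor on rows $i,l,j$ is
$$
y_l(W^t)_{jj}-y_j(W^t)_{lj}=-r\eta+\mathcal O(\eta^2),
$$
which is not identically zero.

*Case 2.* Choose a three-vertex path containing $i$. Give its edges small distinct positive weights $a,b$, and give all other edges weight zero. The vectors $e_i,We_i,W^2e_i$ are independent. If $i$ is an endpoint, this follows from their supports. If $i$ is the middle vertex, their determinant on the path is $\pm ab(a-b)$.

Hence $e_i$ has nonzero components along three distinct positive eigenvalues of $W$. A nontrivial linear combination of $1,x^{-s-1},x^t$ has at most two positive roots, by Descartes' rule of signs. Therefore $e_i,W^{-s-1}e_i,W^te_i$ are independent. ∎

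### C. Proof of Lemma 3

Put $\delta=e^{-K\ell}$ and assume $\sum_{k\in\mathcal I}J_k\le\delta^2$. We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an **additive** error of norm at most $e^{C\ell}\delta$. Here $C$ is independent of $K$, $\mathcal I$ and the stepsizes. We choose $K$ last, so that these errors are smaller than each of the finitely many bounds of the form $e^{-C'\ell}$ with which they are compared. All $Z_k$ are bounded by Lemma 1.

Call agent $i$ *active* at $k\in\mathcal I$ if $\alpha_{i,k}\ge\delta$. Call $k$ an *event* if some agent is active. The hypothesis and (8) give
$$
Z_{k+1}\approx W(Z_k-A_kG),\qquad
e_i^{\mathsf T}Z_k\approx0\quad\text{if $i$ is active}. \tag{12}
$$
The inactive rows of $A_kG$ have norm at most $\delta$.

Suppose first that (C3) holds. Let $k<k'$ be consecutive among the iterations at which the largest stepsize is at least $\chi\delta$. All agents are active at both, so $Z_k\approx Z_{k'}\approx0$. Equation (12) gives $W^{k'-k}A_kG\approx0$. For a unit eigenvector $\xi=G\theta$ with eigenvalue $\pm\lambda$,
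$$
|\xi^{\mathsf T}W^{k'-k}A_kG\theta|
=\lambda^{k'-k}\xi^{\mathsf T}A_k\xi\ge\lambda^\ell a_k/\chi.
$$
Thus $a_k\approx0$. All but at most one of the $a_k$ are therefore negligible, and their sum is at most $\bar\alpha+1$.

Now assume (C1) or (C2). Then $0<|\det W|<1$. Let $\omega>0$ be the smallest singular value of $W$. Iterations after the last event contribute at most $\ell\delta\le1$, as does the whole interval if there is no event. Discard these iterations and renumber the rest as $0,\ldots,h$, with $h$ an event.

*Step 1: Basic relations.* Let $\sigma_k=\min_{\|\theta\|=1}\|Z_k\theta\|$, and define
$$
\bar u_k=Z_k^{\mathsf T}\mathbf 1/n,\qquad
d_k=\|Z_k-\mathbf 1\bar u_k^{\mathsf T}\|,\qquad
\Delta_k=|\det[Z_k,\mathbf 1]|.
$$
The quantity $\Delta_k$ is proportional to the volume of the simplex formed by the rows of $Z_k$.

Let $k^+\ge k$ be the first event at or after $k$, and let $j$ be active there. By (12), the probability vector $p_k=W^{k^+-k}e_j$ satisfies $p_k^{\mathsf T}Z_k\approx0$. It follows that
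$$
\|\bar u_k\|\lesssim d_k. \tag{13}
$$
For $\|y\|\le1$, we also have $p_k^{\mathsf T}[Z_k,\,y-(p_k^{\mathsf T}y)\mathbf 1]\approx0$. Since $\|p_k\|\ge n^{-1/2}$, this bounded matrix has negligible determinant. Hence
$$
\det[Z_k,y]\approx(p_k^{\mathsf T}y)\det[Z_k,\mathbf 1]. \tag{14}
$$
The maximum of the left side over unit $y$ is the product of the singular values of $Z_k$. Therefore
$$
\sigma_k^{n-1}\lesssim\Delta_k. \tag{15}
$$

Finally, for every unit $\theta$, the vectors $Z_k\theta$ and $A_kG\theta$ have disjoint supports up to negligible errors. They cannot cancel. Iterating (12) gives, for $k<k'\le h$,
$$
\|Z_{k'}\theta\|\gtrsim
\omega^{k'-k}\max\{\|Z_k\theta\|,\|A_kG\theta\|\}. \tag{16}
$$

*Step 2: The volume recursion.* We will show that
$$
\sum_{k=0}^h\sigma_k\le C. \tag{17}
$$
Let $k_0$ be the first index with $\sigma_{k_0}\ge1/\ell$. Earlier terms sum to at most one, and (17) is immediate if no such index exists. By (16),
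$$
\sigma_k\ge\omega^\ell/(2\ell),\qquad k_0\le k\le h. \tag{18}
$$
Each event in this range has exactly one active agent. Otherwise two rows of the $n\times(n-1)$ matrix $Z_k$ would be negligible, contradicting (18).

At a non-event, $\Delta_{k+1}\approx|\det W|\Delta_k$. Suppose instead that $i$ is active at $k\in[k_0,h)$, and that the next event is at $k+t$, with active agent $j$. Column operations give
$$
\det[Z_{k+1},We_i]\approx
\det W\det[Z_k-\alpha_{i,k}e_ig_i^{\mathsf T},e_i]
=\det W\det[Z_k,e_i].
$$
Applying (14) to both sides yields
$$
(W^t)_{ji}\Delta_{k+1}\approx|\det W|\Delta_k. \tag{19}
$$
By (15) and (18), $(W^t)_{ji}\ne0$. Thus (1) shows that an event multiplies the volume by at most $w^{-\min\{t,n\}}$, in addition to the factor $|\det W|$ at every iteration.

Under (C2), we obtain
$$
\Delta_k\lesssim C\rho^{k-k_0} \tag{20}
$$
with $\rho=|\det W|/w<1$. Here the factor from the last event before $k$ is bounded by $w^{-n}$. Equations (15) and (20) imply (17).

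*Step 3: Generic weights force events to be sparse.* Under (C1), choose an integer $N_0$ so large that
$$
\rho=|\det W|\,w^{-4n(n+1)/N_0}<1.
$$
We claim that any interval of at most $N_0$ iterations in $[k_0,h]$ contains at most $4(n+1)$ events. Each event contributes at most $w^{-n}$ in (19), so this claim gives (20), and hence (17).

Within such an interval, suppose $i$ is active at $k$ and is next active at $k'$. Suppose the following event, also in the interval, is at $k'+t$ and belongs to $j$. For $k<l<k'$, let $\Pi_l$ zero the coordinate of the active agent, with $\Pi_l=I$ if there is none. By (12), $\Pi_lW^{-1}Z_{l+1}\approx Z_l$. Therefore the vector
$$
y=W^{-1}\Pi_{k'-1}W^{-1}\cdots\Pi_{k+1}W^{-1}e_i
$$
satisfies $y^{\mathsf T}Z_{k'}\approx-\alpha_{i,k}g_i^{\mathsf T}$. Also,
$$
e_i^{\mathsf T}Z_{k'}\approx0,\qquad
(W^te_j)^{\mathsf T}Z_{k'}\approx\alpha_{i,k'}(W^t)_{ji}g_i^{\mathsf T}.
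$$
For every unit $\theta\perp g_i$, the vector $Z_{k'}\theta$ thus has negligible inner product with each of $e_i,y,W^te_j$.

If these three vectors were independent, we could complete them to a basis by adding $n-3$ vectors. Since $g_i^\perp$ has dimension $n-2$, some unit $\theta\perp g_i$ would make $Z_{k'}\theta$ orthogonal to all the added vectors. Then $Z_{k'}\theta\approx0$, contradicting (18). The constants are uniform because there are only finitely many patterns of length at most $N_0$.

Lemma 2 now imposes two rules on the list of active agents in the interval:

- No agent appears three times in succession.
- If an occurrence of $i$ other than its first is followed by $j\ne i$, then $j$ is the only neighbor of $i$.

Split the list into maximal runs of one agent. Call a run exceptional if it is that agent's first run or the last run of the list. There are at most $n+1$ exceptional runs. Every other run belongs to a leaf and is followed by a run of its neighbor. This neighbor is not a leaf, since the graph is connected and $n\ge3$, so its run is exceptional. There are thus at most $2(n+1)$ runs, each of length at most two. This proves the claim.

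*Step 4: Bounding the total stepsize.* Put $S=\sum_{k=0}^ha_k$. Equation (12) gives $d_{k+1}\lesssim\lambda d_k+\sqrt n\,a_k$, so
$$
\sum_{k=0}^hd_k\le C_1(1+S). \tag{21}
$$
Fix an integer $N\ge4n^2C_1$. If $h<N$, then $S\le N\bar\alpha$. Otherwise, for $0\le k\le h-N$, put $b_i=\sum_{l=k}^{k+N-1}\alpha_{i,l}$, and let $\bar b$ be the mean of these numbers. Summing the rows of (12) and using (13),
$$
\|b-\bar b\mathbf 1\|=\|G^{\mathsf T}b\|\lesssim n(d_k+d_{k+N}).
$$

Choose a unit $\theta$ attaining $\sigma_{k+N}$. Since $\|G\theta\|=1$, some $i$ satisfies $|g_i^{\mathsf T}\theta|\ge n^{-1/2}$. For this agent, (16) gives $b_i\lesssim N\sqrt n\,\omega^{-N}\sigma_{k+N}$. Consequently,
$$
\sum_{l=k}^{k+N-1}a_l\le n\bar b
\lesssim Nn^{3/2}\omega^{-N}\sigma_{k+N}+n^2(d_k+d_{k+N}).
$$
Sum over $k$. All but at most $2N$ of the $a_l$ are counted $N$ times. Equations (17) and (21) yield
$$
N(S-2N\bar\alpha)\le C+2n^2C_1(1+S).
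$$
By the choice of $N$, this bounds $S$ by a constant independent of $\ell$. ∎

### D. Proof of Lemma 4

Take a nonzero $\xi\perp\mathbf 1$ with $W\xi=\lambda\xi$. Choose its sign so that at most $n/2$ entries are positive. For $b>0$, entry $i$ of $(I-W)[\xi-b\mathbf 1]_+$ is at most $(1-\lambda)\xi_i$ if $\xi_i>b$, and at most zero otherwise. These entries sum to zero, so
$$
\|(I-W)[\xi-b\mathbf 1]_+\|_1\le2(1-\lambda)\sum_{\xi_i>b}\xi_i. \tag{22}
$$
Moreover,
$$
\int_0^\infty\sum_{\xi_i>b}\xi_i\,db
=\|[\xi]_+\|^2
=8\int_0^\infty b\,|\{i:\xi_i\ge2b\}|\,db.
$$
Hence some $b\in(0,\max_i\xi_i)$ satisfies $\sum_{\xi_i>b}\xi_i\le8b|S_+|$, where $S_+=\{i:\xi_i\ge2b\}$. In particular, $S_+$ is nonempty. Choose $S_-\subseteq\{i:\xi_i\le0\}$ of the same size, and set
$$
p=\frac2b\big([\xi-b\mathbf 1]_+-[\xi-2b\mathbf 1]_+\big)-\mathbf 1.
$$
Applying (22) at $b$ and $2b$ proves the bound. ∎
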